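# A Flat Tax on Termination Fees: Regulating a Power-Law Two-Sided Market without Knowing Consumer Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Internet model of Deng, Feng and Papadimitriou, efficiency requires a monopolist ISP to charge content providers a particular fee, which may be negative. That fee depends on the consumers' concave utility function. We ask what fraction of the optimum welfare a regulator can guarantee without knowing this function. We show that a flat tax on the ISP's net receipts from content providers guarantees an explicit fraction $G(\gamma)$, with a rate that depends only on the power-law exponent $\gamma>2$ of the consumers. In the worst case over the other parameters, and with the ISP's ties broken adversarially, no deterministic regulation does better if $\gamma\ge 5/2$. For smaller $\gamma$ the same holds among rules that never penalize the ISP when consumers value its service more. The best rate is positive for $\gamma<3$ and negative for $\gamma>3$. At $\gamma=3$, no regulation at all is an optimal rule, and it guarantees $3/4$.

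## 1 Introduction

An Internet service provider (ISP) sells two things: content to consumers, and an audience to content providers (CPs). Much of the net neutrality debate is about the second price, the *termination fee*. One side would fix it at zero, and the other would leave it to the ISP.

Deng, Feng and Papadimitriou [2] studied this choice in a congested two-sided market with power-law types. They found that in general neither side is right, and that a regulator should impose a third, socially optimal fee. Their formula for it involves the marginal utility of every consumer, including the heaviest users. But all consumers pay the same flat price, which reveals at most what the lightest user would pay. The two positions in the debate at least require no such information.

This suggests a question: *among all rules that can be written down without knowing the consumers' utility function, which is best, and how good is it?*

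**The model.** We keep the market of [2] and add a regulator, with two aims.

- *Give the regulator wide powers.* A rule may prohibit, tax or reward any combination of prices and participation levels.
- *Assume little about consumers.* Their utility $\phi$ is any nonnegative, nondecreasing, continuous concave function. The ISP knows it and the regulator does not.

We judge a rule by its worst-case ratio to the optimum welfare, with the ISP's ties broken against the regulator. Taxes are pure transfers. As in the formulas of [2], the termination fee may be negative; the socially optimal fee in the numerical example of [2] is in fact negative. We do not model investment or competition among ISPs.

**Our results.** A *flat tax* at rate $t$ leaves membership fees untouched and multiplies the ISP's net receipts from CPs by $1-t$. If the ISP pays the CPs, the treasury bears the same share of the payment. When $\phi$ is a power with known exponent, such a tax attains the social optimum (Theorem 1). For unknown $\phi$, we compute the exact worst-case guarantee of every rate below $1/2$ (Theorem 2).

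Our main result is that *the best flat tax is the best deterministic rule*, in the worst case over all parameters other than $\gamma$ (Theorem 3). For $\gamma\ge5/2$ this needs no condition on the competing rule. For $\gamma<5/2$ we require that rule to be monotone, a condition met by every regulation of the CP side alone. The competing rule may know all parameters except $\phi$. The hard markets are those in which CP costs are high relative to advertising income, so that the ISP pays for content.

*The best rate changes sign exactly at $\gamma=3$* (Theorem 4), the exponent above which consumer types have finite variance. Table 1 gives some values.

We also find the best monotone rule for each known level of CP costs and advertising income (Theorem 5). Finally, $G(\gamma)\sim4(\gamma-2)$ as $\gamma\to2$. Menus of lotteries cannot improve this order if they keep all consumers connected and their payments ignore the membership fee (Theorem 6).

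**Table 1.** Summary of results (rounded).

| Exponent $\gamma$ | 2.1 | 2.25 | 2.5 | 3 | 4 |
|---|---|---|---|---|---|
| Guarantee without regulation | 0.174 | 0.360 | 0.556 | 0.750 | 0.788 |
| Best rate $t^*$ | 0.394 | 0.277 | 0.146 | 0 | −0.122 |
| Best guarantee $G(\gamma)$ | 0.278 | 0.477 | 0.628 | 0.750 | 0.835 |

### Related Work

The analyses of two-sided Internet pricing in [2,3,12] take demand as known. A footnote in [2] observes that the regimes have similar welfare in one numerical example. The distortion we face is due to Spence [11]: a monopolist chooses quality for its marginal customer rather than its average one. Weyl [13] develops this for platforms. Kind, Koethenbuerger and Schjelderup [6] show that taxes can improve efficiency in a two-sided market with known demand, and Theorem 1 is an instance of their idea. The subsidy of Loeb and Magat [8] requires knowledge of demand, while Lewis and Sappington [7] treat unknown demand with a prior.

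The closest work is on regulation without priors. From Guo and Shmaya [4] we take the description of a rule as a payoff function, adversarial tie-breaking, and the idea of balancing underproduction against overproduction. They minimize additive regret for a firm that chooses price and quantity but not quality. Bergemann, Heumann and Morris [1] show that constant-share contracts have optimal ratio guarantees when the buyer's utility is known and costs are not; our information structure is the reverse. Kang [5] determines when a uniform tax or a quantity control is the robustly optimal response to an externality. We know of no earlier optimal worst-case rule for Spence's distortion.

## 2 The Model

We recall the market of [2] in convenient coordinates.

- **Types.** Consumer types have density $x^{-\gamma}$ on $[x_0,\infty)$ and mean $\bar X$. CP types have density $y^{-\beta}$ on $[y_0,\infty)$ and mean $\bar Y$. Both populations have mass one, and $\beta,\gamma>2$. Put
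$$\alpha=\gamma-1,\qquad m=\frac{\alpha}{\alpha-1}.$$
Let $Z\ge1$ satisfy $\Pr(Z>s)=s^{-\alpha}$, so that $\mathbb EZ=m$.

- **Participation.** Types above the thresholds $x_t,y_t$ take part. The fraction of consumers who subscribe is $n=(x_0/x_t)^\alpha\in(0,1]$. Define $u,v$ by $\int_{x_t}^\infty x^{1-\gamma}dx=u\bar X$ and $\int_{y_t}^\infty y^{1-\beta}dy=v\bar Y$. Then $u=n^{1/m}$.

- **Traffic.** Let $T_0=\bar X\bar Y$. The speed is $T_0/T$, and traffic solves $T=(T_0/T)\,u\bar X\,v\bar Y$. Thus the relative traffic is $q=T/T_0=\sqrt{uv}\in[0,1]$.

- **Consumers.** Type $x$ has utility $\phi(x\bar Yv/q)-c$, where $c$ is the membership fee. Put $f(s)=\phi(x_0\bar Ys)$. Since $x_t/u=x_0/n$, this utility equals $f\big((x/x_t)\,q/n\big)-c$. Among subscribers, $x/x_t$ is distributed as $Z$.

- **Content providers.** Type $y$ earns $y(\lambda\bar Xu/q-a-b)$. Here $\lambda\ge0$ is the advertising rate, $a>0$ the unit cost, and $b$ the termination fee. Put $\Lambda=\lambda\bar X\bar Y$ and $A=a\bar Y$. Before fees, the CPs together earn $\Lambda q-Aq^2/u$. They pay $P=bv\bar Y$.

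- **Outcomes.** An outcome $(n,q,c,P)$ with $v=q^2/u\le1$ is *available under $f$* if
  - $c\le f(q/n)$, with equality when $n<1$, and
  - $P\le\Lambda q-Aq^2/u$, with equality when $v<1$.

  Its welfare is $n\,\mathbb Ef(Zq/n)+\Lambda q-Aq^2/u$.

- **Rules.** A rule assigns to each outcome a payoff for the ISP, in $\mathbb R\cup\{-\infty\}$. It may depend on $\gamma,\beta,a,\lambda$, but not on $f$. We require that, for every $f$, the payoff attain a finite maximum over the available outcomes. The ISP chooses any maximizer. The rule is *monotone* if this maximum never decreases when $f$ increases pointwise.

Every rule of the form "revenue plus a function of $(n,q,P)$" is monotone. This covers neutrality, caps on $b$, speed standards and arbitrary taxes on termination fees. Every rule that requires $n=1$ is also monotone, whatever else it does.

Concavity and $f(0)\ge0$ give $nf(s/n)\le f(s)$. Hence an available outcome with traffic $q$ has $nc\le f(q)$, and its welfare is at most the welfare at $n=1$, namely
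$$S_f(q)=\mathbb Ef(Zq)+\Pi(q),\qquad\text{where }\Pi(q)=\Lambda q-Aq^2. \tag{1}$$
The optimum welfare is therefore $\mathrm{OPT}_f=\max_{q\in[0,1]}S_f(q)$.

The *guarantee* of a rule is the largest $g\in[0,1]$ such that, for every $f$, every choice of the ISP has welfare at least $g\,\mathrm{OPT}_f$. It is zero if there is no such $g$. Two utility functions will recur, one linear and one satiated:
$$L_k(s)=ks,\qquad K_{k,z}(s)=k\min\{s,z\}.$$

## 3 Revenue Maximization under a Tax

The flat tax at rate $t<1$ is the monotone rule with payoff $nc+(1-t)P$. Write $w=1/(1-t)$. We begin with known curvature and then turn to arbitrary $\phi$. The proofs are in Appendix A.

**Theorem 1.** *Under a flat tax, the ISP chooses $q\in[0,1]$ to maximize $wf(q)+\Pi(q)$, and welfare is $S_f(q)$. If $\phi(r)$ is proportional to $r^\theta$ with $0<\theta\le1$, then the rate $t=\theta/(\gamma-1)$ yields the social optimum for all $a,\lambda,\beta$.*

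For the general case let $H(\sigma)=\mathbb E\min\{Z\sigma,1\}$. Then $H(\sigma)=1$ for $\sigma\ge1$, and
$$H(\sigma)=\frac{\alpha\sigma-\sigma^\alpha}{\alpha-1}\qquad(0\le\sigma\le1).$$
For $w>0$ define
$$M(w)=\max_{\sigma\ge0}\Big(H(\sigma)-\frac{w\sigma^2}2\Big),\qquad U(w)=1-\Big(1-\frac wm\Big)^2,\qquad V(w)=\frac{1-w/2}{M(w)}.$$

**Theorem 2.** *For $t<1/2$, the flat tax has guarantee at least $\min\{U(w),V(w)\}$, with equality when $\lambda=0$.*

The term $U$ is the welfare ratio under linear utility, where heavy users gain more from content than the ISP can collect. The term $V$ is the ratio under satiation, where the ISP buys content that only its lightest users want. The proof shows that no other concave function is worse.

## 4 Optimum Regulation

We first identify the best rate. For $0<w<2$,
$$\frac1{V(w)}=\max_{0\le\sigma\le1}\Big(\sigma^2+\frac{H(\sigma)-\sigma^2}{1-w/2}\Big).$$
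Since $H'(0)=m$ and $H'(1)=0$, the maximizer lies in $(0,1)$, where $H(\sigma)>\sigma^2$. So $V$ decreases strictly from $1$ to $0$ on $(0,2)$, and $V\le0$ afterwards. Meanwhile $U$ increases strictly from $0$ to $1$ on $[0,m]$. Thus exactly one $w^*\in(0,\min\{2,m\})$ satisfies $U(w^*)=V(w^*)$. Set
$$G(\gamma)=U(w^*)=V(w^*),\qquad t^*=1-1/w^*.$$

**Theorem 3.** *The flat tax at rate $t^*$ has guarantee at least $G(\gamma)$ for all $a,\lambda,\beta$. Conversely, fix $a,\lambda,\beta$ and any rule, and suppose that*

- *$\gamma\ge5/2$, or*
- *the rule is monotone.*

*Then its guarantee is at most $G(\gamma)+\kappa\lambda/a$, where $\kappa$ depends only on $\gamma$.*

*Proof.* The first claim follows from Theorem 2. For the converse, a superscript $0$ will mean that the advertising term $\Lambda q$ is omitted from welfare.

Fix $k=2A/m$, and write $L=L_k$ and $K_z=K_{k,z}$. Then
$$S^0_L(q)=A\,U(mq),\qquad \mathrm{OPT}^0_L=A,$$
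and
$$S^0_{K_z}(\sigma z)=kz\Big(H(\sigma)-\frac{mz\,\sigma^2}2\Big),\qquad \mathrm{OPT}^0_{K_z}=kz\,M(mz). \tag{2}$$
The last identity holds for every $z>0$. Indeed, the maximizing $\sigma$ satisfies $mz\sigma=H'(\sigma)\le m$, so the traffic $\sigma z$ is at most one. Since $K_z$ increases with $z$, the function $\omega M(\omega)$ is nondecreasing.

We will find $f\in\{L\}\cup\{K_z:mz\ge w^*\}$ and an optimal choice of the ISP under $f$ whose welfare $W$ satisfies
$$W^0\le G\cdot\mathrm{OPT}^0_f. \tag{3}$$
This suffices, because $W\le W^0+\Lambda$ and $\mathrm{OPT}_f\ge\mathrm{OPT}^0_f\ge2Aw^*M(w^*)/m^2$. It gives the theorem with $\kappa=m^2\bar X/(2w^*M(w^*))$.

Let $o=(n,q,c,P)$ be an optimal choice under $L$. If $mq\le w^*$, then $W^0\le A\,U(mq)\le GA$, which is (3). Otherwise put $z=q/n$ and $\omega=mz>w^*$. As $K_z(z)=L(z)$, the outcome $o$ is also available under $K_z$.

*Case 1: $o$ is optimal under $K_z$.* This always happens for a monotone rule, because $K_z\le L$. Every subscriber is satiated, so
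$$W^0\le kq-Aq^2=V(mq)\,\mathrm{OPT}^0_{K_q}\le G\cdot\mathrm{OPT}^0_{K_z}.$$

*Case 2: $o$ is not optimal under $K_z$.* Then the rule is not monotone, so $\gamma\ge5/2$. Let an optimal choice under $K_z$ have subscriber fraction $n'$ and traffic $q'$. It pays more than $o$, so it is not available under $L$. An outcome available under $K_z$ is available under $L$ whenever $n'=1$ or $q'/n'\le z$. Hence $q'>n'z$, and
$$W^0=n'kz-Aq'^2\,n'^{-1/m}\le kz\,F(\omega),\qquad F(\omega)=\max_{0\le\nu\le1}\Big(\nu-\frac\omega2\,\nu^{1+1/\alpha}\Big).$$
By (2), it remains to show that $F(\omega)/M(\omega)\le G$.

Let $\omega_0=2\alpha/(\alpha+1)$. Direct maximization gives
$$F(\omega)=\begin{cases}1-\omega/2,&\omega\le\omega_0,\\[2pt] (\omega_0/\omega)^\alpha/(\alpha+1),&\omega\ge\omega_0.\end{cases}$$
Thus $F/M=V$ up to $\omega_0$. Beyond $\omega_0$ the ratio keeps decreasing, since $\omega F(\omega)$ decreases and $\omega M(\omega)$ does not. So we are done if $w^*\le\omega_0$.

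For $\alpha\ge2$, Theorem 4 below, whose proof is independent of this one, gives $w^*\le1<\omega_0$. Now let $3/2\le\alpha\le2$. Then $\omega_0<\min\{2,m\}$. Also $H(\sigma)\ge2\sigma-\sigma^2$ on $[0,1]$, since this holds with equality at $\alpha=2$ and $Z$ is stochastically decreasing in $\alpha$. Hence $M(\omega_0)\ge1/(1+\omega_0/2)$, and
$$V(\omega_0)\le1-\Big(\frac{\alpha}{\alpha+1}\Big)^2\le1-\Big(\frac{3-\alpha}{\alpha+1}\Big)^2=U(\omega_0).$$
Therefore $w^*\le\omega_0$. ∎

The flat part of $K_z$ is inessential. Giving it slope $\varepsilon k$ leaves the availability arguments intact and changes every welfare by at most $\varepsilon mk$. So the bound also holds if $\phi$ is required to be strictly increasing.

### 4.1 Comparison of $t^*$ and $0$

A positive tax encourages traffic, which helps under linear utility and hurts under satiation. The tail of the consumer distribution decides which effect matters more.

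**Theorem 4.** *The rate $t^*$ is positive for $2<\gamma<3$, zero for $\gamma=3$, and negative for $\gamma>3$. Moreover $G(3)=3/4$ and $t^*<1/2$. As $\gamma\to2$, we have $t^*\to1/2$ and $G(\gamma)\sim4(\gamma-2)$.*

*Proof.* The function $U-V$ increases on $(0,\min\{2,m\})$, an interval containing $1$. So $t^*$ has the sign of $V(1)-U(1)$. We have $U(1)=1-\alpha^{-2}$ and $1/V(1)=\max_{0\le\sigma\le1}(2H(\sigma)-\sigma^2)$. Completing the square,
$$2H(\sigma)-\sigma^2=\frac1{U(1)}-\frac{\alpha+1}{\alpha-1}\Big(\sigma-\frac\alpha{\alpha+1}\Big)^2+\frac{2(\sigma^2-\sigma^\alpha)}{\alpha-1}.$$

- If $\alpha<2$, the last two terms are nonpositive and never vanish together. So $V(1)>U(1)$.
- If $\alpha=2$, the last term vanishes. So $V(1)=U(1)=3/4$.
- If $\alpha>2$, the choice $\sigma=\alpha/(\alpha+1)$ shows that $V(1)<U(1)$.

Next, $w^*<2$ gives $t^*<1/2$. Since $M\le1$,
$$1-w^*/2\le V(w^*)=U(w^*)\le4/m.$$
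As $\gamma\to2$ we have $m\to\infty$. Hence $w^*\to2$ and $G=U(w^*)\sim4/m\sim4(\gamma-2)$. ∎

### 4.2 Welfare Comparison

In the worst case over $a$ and $\lambda$, the regimes compare as follows.

- Net neutrality guarantees nothing: when $\lambda=0$, no CP enters at $b=0$.
- The unregulated ISP guarantees $1-(\gamma-1)^{-2}$ for $\gamma\le3$, and $V(1)$ for $\gamma\ge3$.
- The rate $t^*$ guarantees $G(\gamma)$, which is strictly more unless $\gamma=3$.

Theorem 3 leaves room for a regulator who knows that $\lambda/a$ is large. Among monotone rules we can solve that problem exactly as well. The proof is in Appendix B.

**Theorem 5.** *For given $\gamma,\beta,a,\lambda$, the best guarantee of a monotone rule is*
$$g^*=\inf_{k>0}\ \sup_{0<q\le1}\ \min\left\{\frac{S_{L_k}(q)}{\mathrm{OPT}_{L_k}},\ \frac{S_{K_{k,q}}(q)}{\mathrm{OPT}_{K_{k,q}}}\right\}.$$
*It is attained by a rule that requires $n=1$ and leaves the ISP its membership fees minus a convex function of traffic.*

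## 5 Conclusion and Further Work

The efficient fee of [2] depends on an entire utility function. In the worst case, and within the classes of rules in Theorem 3, a regulator who lacks that function needs only one number, the exponent $\gamma$, and one instrument, a flat tax.

Several questions remain.

1. Can a non-monotone rule beat the flat tax when $\gamma<5/2$?
2. What is the exact value of randomization? Appendix C determines only its order near $\gamma=2$, for one class of menus.
3. Suppose $\lambda>0$ and negative fees are forbidden to both the ISP and the benchmark. Then $q$ ranges over $[0,\min\{1,\Lambda/A\}]$, and the proofs of Theorem 5 and of the lower bound in Theorem 2 apply unchanged. The converse in Theorem 3 uses negative fees and does not carry over. Is there an equally simple optimal rule in this setting?
4. The threshold $\gamma=3$ is derived for the speed function of [2]. How does it move under queueing delays, or when the ISP chooses its bandwidth?

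## Appendix

## A Proofs of Theorems 1 and 2

**Proof of Theorem 1.** The ISP maximizes $wnc+P$. At traffic $q$ this is at most $wf(q)+\Lambda q-Aq^2/u$, and the value $wf(q)+\Pi(q)$ is available with $n=1$. So $n<1$ is strictly worse, unless $q=0$ and $f(0)=0$. In that case welfare is $S_f(0)=0$ for every $n$.

If $f$ is proportional to $s^\theta$, then $\mathbb Ef(Zq)=\frac{\alpha}{\alpha-\theta}f(q)$. The rate $t=\theta/\alpha$ gives $w=\alpha/(\alpha-\theta)$, so the ISP maximizes $S_f$. ∎

For $g\in(0,1]$, call $q$ *$g$-good for $f$* if $S_f(q)\ge g\,\mathrm{OPT}_f$. The next lemma reduces all concave functions to two. It uses the fact that rescaled power-law densities are proportional wherever both are positive.

**Lemma 1.** *Let $k\ge0$ be a supergradient of $f$ at $q\in[0,1]$. If $q$ is $g$-good for both $L_k$ and $K_{k,q}$, then it is $g$-good for $f$.*

*Proof.* If $q=0$, goodness for $L_k$ forces $k=\Lambda=0$. Then $f$ is constant and $q=0$ is optimal.

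Let $q>0$, fix $r\in[0,1]$, and consider the signed measure
$$\mu=\mathrm{law}(Zq)-g\,\mathrm{law}(Zr).$$
For any utility $h$ we have $S_h(q)-gS_h(r)=\int h\,d\mu+\Pi(q)-g\Pi(r)$. So it suffices to prove
$$\int f\,d\mu\ge\min\Big\{\int L_k\,d\mu,\ \int K_{k,q}\,d\mu\Big\}. \tag{4}$$

Put $h=f-(f(q)-kq)$. The subtracted constant is at least $f(0)\ge0$, and $\mu$ has total mass $1-g\ge0$. Hence $\int f\,d\mu\ge\int h\,d\mu$. Moreover $h(s)\le ks$ for all $s$, and $h(s)\ge h(q)=kq$ for $s\ge q$. Above $\max\{q,r\}$, the density of $\mu$ is $\alpha s^{-\alpha-1}(q^\alpha-gr^\alpha)$.

If $gr^\alpha\le q^\alpha$, then $\mu$ is nonpositive on $[0,q)$, where $h\le K_{k,q}$. It is nonnegative on $[q,\infty)$, where $h\ge K_{k,q}$. Thus $\int h\,d\mu\ge\int K_{k,q}\,d\mu$.

Otherwise $r>q$. Then $\mu$ vanishes below $q$, is positive on $[q,r)$, and is negative beyond $r$. Let $j$ be the affine function agreeing with $h$ at $q$ and $r$. By concavity, $h\ge j$ on $[q,r]$ and $h\le j$ beyond $r$. Thus $\int h\,d\mu\ge\int j\,d\mu$. The slope of $j$ lies in $[0,k]$, so on $[q,\infty)$ it is a convex combination of $L_k$ and $K_{k,q}$. This proves (4). ∎

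**Proof of Theorem 2.** Let $g=\min\{U(w),V(w)\}$, which is positive because $0<w<2$. Let $q$ be the ISP's choice. If $q=0$, optimality forces $\Lambda=0$ and $f$ constant, and the choice is efficient.

If $q>0$, the first-order condition gives a supergradient $k\ge0$ of $f$ at $q$ and a number $\delta\ge0$ such that
$$2Aq=wk+\Lambda-\delta,$$
with $\delta=0$ unless $q=1$. For $0\le\sigma\le1/q$, it follows that
$$S_{L_k}(\sigma q)=kq\Big[m\sigma-\frac{w\sigma^2}2\Big]+\Lambda q\Big[\sigma-\frac{\sigma^2}2\Big]+\delta q\,\frac{\sigma^2}2. \tag{5}$$
The same identity holds for $K_{k,q}$, with $H(\sigma)$ in place of $m\sigma$.

At $\sigma=1$, the first bracket is the fraction $U(w)$ of its maximum over $\sigma\ge0$. For $K_{k,q}$ the corresponding fraction is $V(w)$. The other two terms are nonnegative at $\sigma=1$, and are maximized there over the feasible range. So $q$ is $g$-good for both functions, and Lemma 1 applies.

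For equality, let $\lambda=0$ and take $k>0$ with $\max\{w,m\}\,k\le2A$. Under both $L_k$ and $K_{k,q}$ the ISP chooses $q=wk/(2A)$, and (5) holds with $\Lambda=\delta=0$. The maximizers of the first bracket satisfy $\sigma\le m/w$, so they are feasible. The two welfare ratios are therefore exactly $U(w)$ and $V(w)$. ∎

**Remark (fast lanes).** The tax needs no accompanying ban on the Paris metro pricing of [2, Appendix C]. Suppose lane $i$ has bandwidth $B_i$ and CP share $v_i$, with $\sum_i B_i=1$. Total traffic is $q=\sum_i\sqrt{B_iuv_i}$, and consumer utilities depend only on $n$ and $q$, as before. By Cauchy–Schwarz, $\sum_i v_i\ge q^2/u$, so CP payments are at most $\Lambda q-Aq^2/u$. A single lane with the same traffic is thus strictly better for the ISP, unless equality holds and welfare is the same. In particular, the gain from two channels reported numerically in [2] cannot be a gain over the optimally priced single channel.

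## B Proof of Theorem 5

*Upper bound.* Take a monotone rule with guarantee $g>0$, and any $k>0$. Let the ISP's choice under $L_k$ have subscriber fraction $n$ and traffic $q$. By (1), $q$ is $g$-good for $L_k$, and in particular $q>0$.

As in the proof of Theorem 3, the same outcome is optimal under $K_{k,q/n}$. There its welfare is at most $kq+\Pi(q)=S_{K_{k,q}}(q)$, while the optimum is at least $\mathrm{OPT}_{K_{k,q}}$. So $q$ is $g$-good for $K_{k,q}$ too. Hence $g\le g^*$.

*Construction.* Put $g=g^*$. It is positive by the upper bound and Theorem 2. For $k\ge0$, let $\ell(k)$ be the least traffic that is $g$-good for $L_k$. This is the smaller root of
$$(mk+\Lambda)q-Aq^2=g\,\mathrm{OPT}_{L_k},$$
so $\ell$ is continuous, and positive for $k>0$.

*Step 1: $\ell$ is nondecreasing.* Suppose $k<k'$ and $q=\ell(k')<\ell(k)$. Put $p=mk+\Lambda$ and $p'=mk'+\Lambda$. The function
$$\psi(j)=jq-Aq^2-g\max_{r\in[0,1]}(jr-Ar^2)$$
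is concave, and is nonnegative at $j=2Aq$ and at $j=p'$. The optimal traffic for $L_k$ is good and at most $p/(2A)$, so $q<\ell(k)\le p/(2A)$. Thus $2Aq<p<p'$, and $\psi(p)\ge0$. This says that $q$ is good for $L_k$, contradicting $q<\ell(k)$.

*Step 2: $q=\ell(k)$ is $g$-good for $K=K_{k,q}$.* For $k=0$ we have $K=L_k$, so let $k>0$. The supremum in the definition of $g^*$ is attained, since both ratios are continuous and the first tends to zero with the traffic. Hence some $q'$ is good for both $L_k$ and $K_{k,q'}$, and necessarily $q'\ge q$.

For $0\le\sigma\le1$,
$$\frac{S_K(q)-gS_K(\sigma q)}q=k\big(1-gH(\sigma)\big)+\Lambda(1-g\sigma)-Aq(1-g\sigma^2).$$
The right side is nonnegative with $q'$ in place of $q$, and therefore with $q$. Taking $\sigma=0$ shows also that $S_K(q)\ge0$.

For $r>q$ we have $S_K(r)=kq+\Pi(r)$. If $\Pi(r)\le\Pi(q)$, there is nothing to prove. Otherwise $\Pi(r)>0$, since $\Pi$ is concave with $\Pi(0)=0$. It suffices to show that $\Pi(q)\ge g\Pi(r)$.

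- If $q\ge gr$, concavity gives $\Pi(q)\ge(q/r)\Pi(r)\ge g\Pi(r)$.
- If $q<gr$, the claim follows from $mkq+\Pi(q)\ge g\,(mkr+\Pi(r))$.

*Step 3: the rule.* Extend $\ell$ to negative $k$ by the constant $\ell(0)$, and let
$$D(q)=\sup_{k\in\mathbb R}\Big(kq-\int_0^k\ell\Big).$$
By Step 1, $D$ is the conjugate of a differentiable convex function. So $k\in\partial D(q)$ if and only if $q=\ell(k)$ [10, Theorem 23.5]. The function $D$ is lower semicontinuous, infinite outside $[0,1]$, and finite at $\ell(1)>0$.

Give the ISP the payoff $c-D(q)$ when $n=1$, and $-\infty$ otherwise. This rule is monotone. The ISP maximizes $f-D$, and the maximum is attained. By the sum rule for subgradients [10, Theorem 23.8], at any maximizer $q$ some supergradient $k\ge0$ of $f$ lies in $\partial D(q)$. Thus $q=\ell(k)$. Step 2 and Lemma 1 show that $q$ is $g$-good for $f$. ∎

## C Lotteries

Lotteries over traffic could let the regulator learn about the curvature of $f$, since a satiated market values them differently from a linear one. Near $\gamma=2$ this cannot change the order of the guarantee.

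A *lottery menu* is a set of pairs $(Q,\tau)$, where $Q$ is a random traffic level in $[0,1]$ and $\tau\in\mathbb R$. All consumers stay connected. The ISP picks a pair and earns $\mathbb Ef(Q)-\tau$. Here $\tau$ is its expected net payment to the CPs and the treasury, and does not depend on the membership fee. We assume that a best pair exists for every $f$, and define the guarantee using expected welfare. A flat tax is such a menu, with constant $Q$'s.

**Theorem 6.** *If $\lambda=0$, every lottery menu has guarantee at most $56(\gamma-2)/(\gamma-1)$.*

*Proof.* Scale money so that $A=1/2$, and suppose the guarantee is $g>0$. For $z\in[0,1]$, let $R(k,z)$ be the ISP's best payoff under $K_{k,z}$, and let $Q_{k,z}$ be the lottery it chooses. At $z=1$ its payoffs coincide with those under $L_k$.

The function $R$ is Lipschitz in each variable. The envelope argument [9], which compares $R$ with the payoff from keeping the same pair, gives almost everywhere
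$$\partial_zR(k,z)\le k\Pr(Q_{k,z}\ge z),\qquad \partial_kR(k,1)=\mathbb EQ_{k,1}. \tag{6}$$
For the second identity we take $Q_{k,1}$ to be a choice under $L_k$.

We first bound the probability in (6), for $z<1$. Since $\min\{s,z\}\le\sqrt{sz}$ and $\mathbb E\sqrt Z\le2$, for all $q$ we have
$$S_{K_{k,z}}(q)\le2k\sqrt{zq}-q^2/2\le\tfrac32k^{4/3}z^{2/3}.$$
If $q\ge z\ge8k$, then $S_{K_{k,z}}(q)\le kz-z^2/2\le-\tfrac38z^2$. Expected welfare is nonnegative, so
$$\Pr(Q_{k,z}\ge z)\le4(k/z)^{4/3}\qquad\text{for }z\ge8k.$$
Both $R(k,0)$ and $R(0,1)$ are the payoff under $f=0$. Integrating in $z$ therefore gives
$$R(k,1)-R(0,1)\le k\Big(8k+\int_{8k}^\infty4(k/z)^{4/3}dz\Big)=14k^2. \tag{7}$$

Now let $0<k\le1/m$. Then $\mathrm{OPT}_{L_k}=m^2k^2/2$, while expected welfare under $L_k$ is at most $mk\,\mathbb EQ_{k,1}$. Hence $\mathbb EQ_{k,1}\ge gmk/2$. Integrating in $k$,
$$R(k,1)-R(0,1)\ge gmk^2/4.$$
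Comparing with (7) gives $g\le56/m=56(\gamma-2)/(\gamma-1)$. ∎
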